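# UWB and IMU Fusion Without a Magnetometer: Sharp Heading Thresholds for the Exact IMU-Driven Filter and a Complementary Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much motion is needed to recover the attitude of a vehicle carrying one Ultra-wideband (UWB) tag and a bias-free 6-axis Inertial Measurement Unit (IMU). Navigation filters on $\mathbb{SE}_2(3)$ normally treat the IMU readings as known inputs, and the exact Bayesian filter of that model is the ideal which Kalman-type and particle filters approximate. We prove that this ideal can lose the heading completely where a simple complementary filter recovers it.

Let $q$ be the gyroscope noise variance per sample, and let the vehicle stay within distance $r$ of rest or of a uniform straight motion. Assume isotropic Gaussian noise in the IMU and in the position fixes, with levels known to the filter. As $q,r\to0$, at all times after a transient, the exact filter has a threshold at $r\asymp q^{1/6}$. Below it, the posterior collapses onto one heading whose error is uniformly distributed on the circle. Above it, under persistent horizontal excitation, the posterior collapses onto the truth. Under the same excitation, the long-run minimax mean-square attitude error has order $\min\{1,\sqrt q/r^2\}$, so the true threshold is $r\asymp q^{1/4}$. A complementary filter with one gain attains this rate.

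We also treat anisotropic noise, with a perfect gyroscope and constant attitude. If the accelerometer and UWB covariances do not commute, the exact filter rejects the true attitude under periodic motion of any amplitude.

## I. Introduction

A vehicle without satellite positioning still needs its attitude, position, and linear velocity. UWB ranging combined with an IMU is a light and inexpensive way to obtain them. Hashim, Eltoukhy, and Vamvoudakis [1] designed a stochastic complementary filter for this task and listed three sensor suites for pose determination. Each suite contains a magnetometer or several tags. The drone in their validation had neither, so a magnetometer was simulated.

With one tag and a 6-axis IMU, gravity gives the tilt. The heading must come from comparing the horizontal acceleration felt by the IMU with that seen by UWB. Deterministic observers do this under persistent excitation [2]. In noise, one needs to know how much excitation is enough and which filter makes the best use of it.

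Most stochastic navigation filters start by substituting the measured angular velocity and acceleration into the kinematics, and then regard the sensor noise as process noise [1], [3]. We call this the *input model*. Extended Kalman filters are known to gain false confidence in unobservable directions, and the effect is usually traced to linearization [4]–[6]. This suggests that the exact nonlinear filter would be the remedy if it could be computed. Hernandez, Tsotsos, and Soatto [7, Sec. 1.4] remark that the substitution neglects a statistical dependence. Burnett, Schoellig, and Barfoot [8] compared the use of the IMU as an input and as a measurement. In a linear one-dimensional simulation, the two performed alike after tuning.

This work analyzes the exact filter of the input model in three dimensions, on data produced by the physical sensors. Its contributions, under the assumptions of Section III, are as follows:

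1. With isotropic noise, the exact filter is shown to have a sharp threshold at motion amplitude $r\asymp q^{1/6}$. Below it, and in particular at rest, the filter becomes certain of a uniformly random heading (Theorem 1).
2. A fixed-gain complementary filter is given, with a global mean-square bound that allows unknown, time-varying noise covariances (Theorem 2).
3. This filter is shown to be minimax optimal up to a constant, with threshold $r\asymp q^{1/4}$ (Theorem 3). For persistently exciting motions with $q^{1/4}\ll r\ll q^{1/6}$, its error tends to zero, while the heading of the exact filter is no better than a guess (Corollary 1).
4. With noncommuting noise covariances, a perfect gyroscope, and constant attitude, the exact filter is shown to be inconsistent under periodic motion of every amplitude (Theorem 4).

We know of no earlier determination of either threshold, but several ideas come from elsewhere. Inference with many nuisance parameters can be inconsistent [9]. Misleading posteriors and square-root signal thresholds occur for static parameters with many weak instruments [10], [11]. Small-noise filters are known to reduce to variational problems [12]. The problem that appears here is that of the randomly forced Burgers equation, and we use the quiet-interval argument of E, Khanin, Mazel, and Sinai [13]. The complementary filter combines fading-memory vector matching [14] with alignment in a gyroscope-propagated frame [15].

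Section II fixes notation, and Section III formulates the problem. Section IV analyzes the exact filter. Section V presents the complementary filter and the lower bound. Section VI treats anisotropic noise, and Section VII concludes.

## II. Preliminaries

**Table I. Nomenclature**

| Symbol | Meaning |
|---|---|
| $R_k,P_k,V_k$ | True attitude, position, and velocity |
| $R'_k,P'_k,V'_k$ | State of the input model |
| $\Omega_{m,k},\,a_{m,k},\,y_k$ | Gyroscope increment, accelerometer reading, UWB position fix |
| $q,\ r$ | Gyroscope noise variance, motion amplitude |
| $Z(\psi)$ | Rotation by $\psi$ about the vertical axis $e_3$ |
| $\Pi$ | Horizontal projection $I-e_3e_3^\top$ |
| $\pi_t$ | Posterior law of the attitude error $R'_tR_t^\top$ |

We write $\langle A,B\rangle=\mathrm{Tr}\{A^\top B\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the spectral norm. The forward difference is $\Delta x_k=x_{k+1}-x_k$. Positive constants $c,C$ may change from line to line.

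On $\mathbb{SO}(3)$, $d(R,R')$ is the angle of $R^\top R'$. As in [1], attitude errors are measured by
$$\|R\|_{\rm I}=\tfrac14\mathrm{Tr}\{I-R\}=\tfrac18\|I-R\|^2 .$$
With $e(\psi)=(\cos\psi,\sin\psi)$, every $3\times3$ matrix $M$ satisfies
$$\langle Z(\psi),M\rangle=e(\psi)\cdot(M_{11}+M_{22},\,M_{21}-M_{12})+M_{33}.\tag{1}$$

Let $[v]_\times$ be the cross-product matrix and $\beta$ a standard Brownian motion in $\mathbb R^3$. Brownian motion on $\mathbb{SO}(3)$ with variance $q$ per unit time solves the Itô equation
$$dS=\sqrt q\,S[d\beta]_\times-qS\,dt.\tag{2}$$
Its increment over unit time has the heat-kernel law $\mathcal N_q$. This law has mean $e^{-q}I$ and is invariant under inversion and conjugation. The energy of a curve $X$ is $\mathcal I(X)=\frac12\int|\dot X|^2$, where $|\dot X|$ is the angular speed.

**Lemma 1.** Let $S$ solve (2) on an interval of length $n$, and let $X$ be a Lipschitz curve with the same starting point. For $0<\delta\le1$,
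$$\mathbb P\{\sup d(S,X)\le\delta\}\ge\exp\Big(-\frac{\mathcal I(X)}q-\frac{\pi^2qn}{2\delta^2}\Big).$$
If $N\sim\mathcal N_q$, the Kullback–Leibler divergence of the law of $\Omega N$ from that of $N$ is at most $d(\Omega,I)^2/(2q)$.

The proof is in the Appendix. The next lemma is the Freidlin–Wentzell upper bound combined with Varadhan's lemma [16, Secs. 4.3 and 5.6].

**Lemma 2.** Let $S^\varepsilon$ be Brownian motions on $[s_\varepsilon,0]$ with variance $\varepsilon\to0$, started at $x_\varepsilon$, where $(s_\varepsilon,x_\varepsilon)\to(s,x)$ and $s<0$. Let $G_\varepsilon$ be uniformly bounded functionals such that $G_\varepsilon(X_\varepsilon)\to G(X)$ whenever $X_\varepsilon\to X$ uniformly. For closed $\mathcal F\subset\mathbb{SO}(3)$,
$$\limsup\varepsilon\log\mathbb E\big[e^{G_\varepsilon(S^\varepsilon)/\varepsilon};S^\varepsilon(0)\in\mathcal F\big]\le\sup_{X(s)=x,\ X(0)\in\mathcal F}\{G(X)-\mathcal I(X)\}.$$

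## III. Problem Formulation

### A. Navigation Kinematics

The sampling period is the unit of time. The true motion is a deterministic sequence in $\mathbb{SE}_2(3)$ satisfying
$$R_{k+1}=R_k\Omega_k,\qquad P_{k+1}=P_k+V_k,\qquad V_{k+1}=V_k+R_ka_k-ge_3,\tag{3}$$
where $g>0$.

**Definition 1.** Fix $P_*,V_*\in\mathbb R^3$, an integer $\ell\ge1$, and $\alpha\in(0,1]$. The class $\mathcal M(r)$ consists of the motions with arbitrary attitudes and
$$P_k=P_*+kV_*+p_k,\qquad\|p_k\|\le r.$$
Write $u_k=\Delta^2p_k$ for the acceleration. The persistently exciting subclass $\mathcal M_e(r)$ is defined by
$$\sum_{k=j}^{j+\ell-1}\|\Pi u_k\|^2\ge\alpha\ell r^2\qquad\text{for all }j\ge0.$$

### B. UWB and IMU Measurements

The sensors return
$$\Omega_{m,k}=\Omega_kN_k,\qquad a_{m,k}=a_k+n_{a,k},\qquad y_k=P_k+n_{p,k}.\tag{4}$$
All noise variables are independent. Here $y_k$ is the position reconstructed from the ranges, denoted $P_y$ in [1].

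**Assumption 1.** $N_k\sim\mathcal N_q$, $n_{a,k}\sim\mathcal N(0,I)$, and $n_{p,k}\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$.

The unit accelerometer variance fixes the unit of length.

Let $\bar R_{k+1}=\bar R_k\Omega_{m,k}$ be a dead-reckoned attitude and $D_k=\bar R_kR_k^\top$ its drift. With $\xi_k=R_kn_{a,k}$, one has
$$D_{k+1}=D_k\,R_{k+1}N_kR_{k+1}^\top,\qquad \bar a_k:=\bar R_ka_{m,k}=D_k(ge_3+u_k+\xi_k).\tag{5}$$

### C. The Input Model

The input model regards the IMU readings as given and postulates
$$\begin{aligned}R'_{k+1}&=R'_k\Omega_{m,k}N_k'^{-1},& P'_{k+1}&=P'_k+V'_k,\\ V'_{k+1}&=V'_k+R'_k(a_{m,k}-n'_{a,k})-ge_3,\qquad& y_k&=P'_k+n'_{p,k}.\end{aligned}\tag{6}$$
The primed noises have the true sensor laws. However, they are taken to be independent of the readings, whereas the physical noises are independent of the motion.

The prior of $R'_0$ is arbitrary. Given $R_0'$, the pair $(P'_0,V'_0)$ is Gaussian with mean $(P_*,V_*)$ and the steady-state Kalman prediction covariance.

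**Definition 2.** The *exact filter* is the conditional law of the state of (6) at time $t$ given $y_0,\dots,y_t$, evaluated on the data (4). The resulting law of $R'_tR_t^\top$ is the random measure $\pi_t$.

Subtracting the uniform motion, we take $P_*=V_*=0$ from now on.

## IV. Exact Stochastic Navigation Filter

**Theorem 1.** Let Assumption 1 hold, with $g,\sigma,\ell,\alpha$ fixed. Consider any sequence of parameters with $q\to0$, $r\to0$, and $tq^{2/3}\to\infty$, and any motions in $\mathcal M(r)$.

(a) If $r/q^{1/6}\to0$, then $\pi_t$ converges in distribution to the point mass at $Z(\Psi)$, where $\Psi$ is uniform on the circle.

(b) If $r/q^{1/6}\to\infty$ and the motions lie in $\mathcal M_e(r)$, then $\pi_t$ converges in probability to the point mass at $I$.

Measures are compared in the weak topology. No upper bound on $t$ is imposed.

The exponent has a simple origin. Over $m$ samples, motion contributes about $mr^2$ to the log-likelihood of the heading. Chance correlation between accelerometer noise and UWB noise contributes about $\sqrt m$, and the filter counts this as evidence too. Turning the heading by a radian costs $1/(qm)$. The three quantities balance at $m=q^{-2/3}$ and $r=q^{1/6}$.

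For the proof, set $\varepsilon=q^{1/3}$ in case (a) and $\varepsilon=\sqrt q/r$ in case (b). Put
$$m=\varepsilon/q,\qquad\tau_k=(k-t)/m,\qquad\Lambda=\log^2(1/q).$$
In both cases $\varepsilon\le q^{1/3}$ eventually, and
$$\sqrt q/\varepsilon\to0,\qquad\varepsilon m\to\infty,\qquad\Lambda^2m\sqrt q=o(1/\varepsilon),\qquad t/m\to\infty.\tag{7}$$
For a fixed integer $H$, the *window* is the set of indices $t-Hm\le k<t$.

Normalize the dead reckoning by $\bar R_t=R_t$. By (5), $D$ is then a sampled Brownian motion run backward from $D_t=I$. Gaussian tail bounds show that, with probability tending to one, for $j,k$ in the window or equal to $t$,
$$d(D_k,I)\le\varepsilon^{1/4},\qquad d(D_j,D_k)\le\Lambda q^{1/4}\ \text{ if }|j-k|\le\lceil q^{-1/2}\rceil.\tag{8}$$

Put $S_k=R'_k\bar R_k^\top$. Under (6), $S$ is a sampled Brownian motion with variance $q$ per step, that is, $\varepsilon$ per unit of $\tau$. The measure $\pi_t$ is the posterior law of $S_t$.

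### A. Likelihood of an Attitude Path

Extend $p$ by zero and the noises by independent copies to negative times. Let $\Gamma$ be the convolution with symbol
$$\big(1+\sigma^2|e^{i\omega}-1|^4\big)^{-1}.$$
Its coefficients $\gamma_j$ are even, decay geometrically, and sum to one. Define
$$w=\Gamma\Delta^2y,\qquad\theta_k=\|S_kD_ke_3-e_3\|,\qquad A_k=A_k^0D_k^\top,$$
$$A^0_k=ge_3(u_k+\xi_k)^\top+gw_ke_3^\top+w_k(u_k+\xi_k)^\top.$$
Thus $\theta_k$ measures the tilt error of the path. Finally, let
$$\Phi_j=\frac{g^2}2\sum_{k=j}^{t-1}\theta_k^2,\qquad L_j=\sum_{k=j}^{t-1}\langle A_k,S_k\rangle,\qquad\mathcal V_j=\sum_{k=j}^{t-1}\|\Delta S_k\|.$$

**Lemma 3.** With probability tending to one, for every $j$ in the window and every attitude path, the log-likelihood equals
$$h_j-\Phi_j+L_j+E_j,\qquad|E_j|\le\Lambda(1+\mathcal V_j),\tag{9}$$
where $h_j$ depends on the path only before time $j$.

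*Proof.* Given the attitude path, (6) is a linear Gaussian system with known input $v_k=S_k\bar a_k-ge_3$. Its process noise has covariance $I$ for every path. Hence the Kalman filter has a fixed gain, which does not depend on the path.

Up to a constant, the log-likelihood is
$$-\frac12\sum_{k\le t}\big\|\big(\mathcal B(\Delta^2y^+-v)\big)_k\big\|^2 .$$
Here $y^+=y\mathbf 1_{k\ge0}$, and $v$ is set to zero outside $[0,t)$. The causal filter $\mathcal B$ has transfer function $\mathrm{const}/\chi(z)$, where $\chi$ is the stable quadratic characteristic polynomial of the Kalman filter. Whiteness of the innovations gives $\mathcal B^*\mathcal B=\Gamma$ [17].

Split $v$ into its parts before $j$ and from $j$ on. The terms not involving the second part go into $h_j$. In the other terms, delete the first part, replace $y^+$ by $y$, and extend the sum to all $k$. By geometric decay, these changes are bounded, for every path, by $C(\zeta_j^2+\zeta_t^2)$, where
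$$\zeta_i=\sum_l\rho^{|i-l|}\big(1+\|n_{a,l}\|+\|n_{p,l}\|\big)$$
for some $\rho<1$. What remains is
$$\sum_kw_k^\top v_k-\frac12\sum_{k,l}\gamma_{k-l}v_k^\top v_l,\qquad j\le k,l<t.$$

Insert $v_k=S_k\bar a_k-ge_3$ and use $\sum\gamma_i=1$. Up to path-independent terms and another boundary error of the same size, we obtain
$$\sum_k(ge_3+w_k)^\top S_k\bar a_k-\frac12\sum_{k,l}\gamma_{k-l}\,\bar a_k^\top(S_k^\top S_l-I)\bar a_l.$$
By (5), the first sum is $-\Phi_j+L_j$ plus a constant. The second is at most $C\mathcal V_j\max_k\zeta_k^2$ in absolute value. The maximum of $\zeta_k^2$ over the window and its endpoint is $O(\log(1/q))$ in probability, which proves (9). ∎

### B. Limit of the Forcing

Let $M_q$ be the step function on $(-\infty,0]$ with $M_q(0)=0$ and jumps $\varepsilon A_k$ at $\tau_k$, $0\le k<t$. Then $L_j=\varepsilon^{-1}\int_{[\tau_j,0)}\langle S,dM_q\rangle$.

**Lemma 4.** Every subsequence has a further subsequence along which $M_q$ converges in distribution, locally uniformly, to a continuous process $M$. Put $W=(M_{11}+M_{22},\,M_{21}-M_{12})$.

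In case (a), $W$ is a nondegenerate isotropic planar Brownian motion. In case (b), $W=(W_1,0)$, where $W_1$ is deterministic and Lipschitz with $c\le\dot W_1\le C$.

*Proof.* First replace $A_k$ by $A_k^0$. With $w^0=\Gamma\Delta^2n_p$,
$$A^0=g(e_3u^\top+we_3^\top)+\big((\Gamma u)\xi^\top+w^0u^\top\big)+(ge_3+w^0)\xi^\top+(\Gamma u)u^\top.$$
The first term telescopes, so its partial sums on a window are $O(\Lambda)$ in probability. The second is centered Gaussian, and its sums over $n$ steps have variance $O(nr^2)$. Its maximal partial sum is therefore $O(r\sqrt m)$ in probability. Both vanish after multiplication by $\varepsilon$, since $\varepsilon^2m\le1$.

Given $n_p$, the third term has independent centered Gaussian summands. By the ergodic theorem, its sums divided by $\sqrt m$ converge to a matrix Brownian motion. Each summand contributes to $W$ a vector with conditional covariance $\|\Pi w_k^0\|^2I_2$, before scaling. In case (a), $\varepsilon^2m=1$, which gives the asserted Brownian motion. In case (b), $\varepsilon^2m\to0$ and this term vanishes.

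The fourth term is deterministic and $O(r^2)$. It vanishes in case (a), where $\varepsilon mr^2\to0$. In case (b), $\varepsilon mr^2=1$, so it has Lipschitz subsequential limits. The operator $\Gamma$ is symmetric and bounded below by $(1+16\sigma^2)^{-1}$. Hence, on any interval and up to boundary terms $O(\varepsilon r^2)$, the contribution to $W_2$ is zero and the contribution to $W_1$ is at least
$$\varepsilon(1+16\sigma^2)^{-1}\sum\|\Pi u_k\|^2.$$
Persistent excitation gives $\dot W_1\ge c$.

It remains to restore $D$. With $G_j=\sum_{k=j}^{t-1}A_k^0$,
$$\sum_{k=j}^{t-1}(A_k-A_k^0)=G_j(D_j-I)^\top-\sum_{k=j}^{t-1}G_{k+1}(D_k-D_{k+1})^\top.$$
The process $D$ is independent of $G$, and its backward increments have conditional mean and variance $O(q)$. By Doob's inequality, the right side is $O(\sqrt\varepsilon\max\|G_k\|)=o(1/\varepsilon)$ in probability, uniformly on a window. ∎

It suffices to prove Theorem 1 along such subsequences. By Skorokhod's representation, we may assume that $M_q\to M$ locally uniformly, almost surely. After a further extraction, (8) and (9) hold eventually for every $H$. We fix such a realization of the data.

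For $s<s'\le0$ and angles $\varphi,x$, define
$$\mathcal A_{s,s'}(\varphi,x)=\max_{\psi(s)=\varphi,\ \psi(s')=x}\Big\{\int_s^{s'}e(\psi)\cdot dW-\frac12\int_s^{s'}\dot\psi^2\,d\tau\Big\}.\tag{10}$$
The paths are circle-valued and of class $H^1$, and the first integral is defined by parts. That integral is weakly continuous and grows at most linearly in $\|\dot\psi\|_{L^2}$. The maximum is therefore attained and is continuous in the endpoints.

### C. Reduction to a Variational Problem

**Lemma 5.** There is a constant $C_0$, depending only on $g$, such that for all integers $T\ge1$ and $H\ge2T$ and all closed $\mathcal F\subset\mathbb{SO}(3)$,
$$\limsup\varepsilon\log\pi_t(\mathcal F)\le\frac{C_0}T+\sup_{-H\le s\le T-H}\ \sup_\varphi\Big[\sup_{Z(x)\in\mathcal F}\mathcal A_{s,0}(\varphi,x)-\max_x\mathcal A_{s,0}(\varphi,x)\Big].$$

*Proof.* Let $\mathbb E_j$ denote expectation over the Brownian motion $S$, given its path up to an index $j$ of the window. All estimates are uniform in $j$ and in that path.

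*Step 1: exponential moments.* Let $B$ be a deterministic matrix function of bounded variation with $\sup\|B\|\le\delta$ on $[-H,0]$. Suppose that
$$\Big|Y-\varepsilon^{-1}\int_{[\tau_j,0)}\langle S,dB\rangle\Big|\le\Lambda(1+\mathcal V_j).$$
Then, for each fixed real $\kappa$,
$$\varepsilon\log\mathbb E_je^{\kappa Y}\le C_H(|\kappa|\delta+\kappa^2\delta^2)+o(1).\tag{11}$$
Indeed, integration by parts and (2) write the integral as a term $O(\delta)$ plus a martingale with quadratic variation at most $CH\varepsilon\delta^2$. Also, the variables $\|\Delta S_k\|$ are independent and sub-Gaussian at scale $\sqrt q$. By (7),
$$\log\mathbb E_je^{2|\kappa|\Lambda\mathcal V_j}\le C|\kappa|\Lambda Hm\sqrt q=o(1/\varepsilon).$$
The Cauchy–Schwarz inequality gives (11).

Since $\Phi_j\ge0$, Hölder's inequality also gives, for any event $\mathcal T$ and any $\nu>1$,
$$\mathbb E_j[e^{-\Phi_j+Y};\mathcal T]\ge\big(\mathbb E_j[e^{-\Phi_j};\mathcal T]\big)^\nu\big(\mathbb E_je^{-Y/(\nu-1)}\big)^{1-\nu}.\tag{12}$$

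*Step 2: the cost of following a heading path.* Write $S_jD_j=Z(\varphi_j)\exp[a]_\times$, with $a\perp e_3$ and $\|a\|\le\pi\theta_j/2$. Let $\tilde D$ interpolate $D$ geodesically at spacing $\lceil q^{-1/2}\rceil$, starting at $j$ and staying constant after the last node. By (8), it stays within $2\Lambda q^{1/4}$ of $D$ and has speed at most $\Lambda q^{3/4}$.

For a Lipschitz path $\psi$ with $\psi(\tau_j)=\varphi_j$, define, for real $k\in[j,t]$,
$$X(k)=Z(\psi(\tau_k))\exp\big((1-\sqrt q\,(k-j))_+[a]_\times\big)\tilde D_k^\top.$$
This curve starts at $S_j$, and its speed is at most
$$|\dot\psi|/m+\sqrt q\,\|a\|\mathbf 1_{k-j<q^{-1/2}}+\Lambda q^{3/4}.$$
On the event $\mathcal T=\{\sup d(S,X)\le q^{1/4}\}$,
$$\theta_k\le3\Lambda q^{1/4}+\|a\|\mathbf 1_{k-j<q^{-1/2}}.$$
Lemma 1 and (7) now give
$$\log\mathbb E_j[e^{-\Phi_j};\mathcal T]\ge-\frac1{2\varepsilon}\int\dot\psi^2\,d\tau-\frac{C_1\theta_j^2}{\sqrt q}-o(1/\varepsilon).\tag{13}$$
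Here $C_1$ depends only on $g$, and the remainder depends on $\psi$ only through its Lipschitz constant. For the cross term between the first two speeds we used $q^{-1/2}=o(m)$.

*Step 3: the posterior path levels early.* Let $j_0$ be the first index of the window. Apply (13) with constant $\psi$ and $\theta_{j_0}\le2$. Then apply (12) with $\nu=2$ and $Y=L_{j_0}+E_{j_0}$. By (11) and $1/\varepsilon=o(1/\sqrt q)$, eventually
$$\mathbb E_{j_0}e^{-\Phi_{j_0}+L_{j_0}+E_{j_0}}\ge e^{-9C_1/\sqrt q}.$$

Put $\delta_0^2=24C_1/(g^2Tm\sqrt q)$, which tends to zero. Among the first $\lceil Tm\rceil$ indices of the window, let $j_*$ be the first with $\theta_k\le\delta_0$. If there is none, then $\Phi_{j_0}\ge12C_1/\sqrt q$. By (11), such paths have weight at most $e^{-11C_1/\sqrt q}$.

Their posterior probability is thus at most $e^{-2C_1/\sqrt q}$, whatever the path before $j_0$. This is negligible at scale $1/\varepsilon$.

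*Step 4: restarting at $j_*$.* Condition on the path up to the stopping time $j=j_*$. By (9), the conditional posterior probability of $\{S_t\in\mathcal F\}$ is
$$\frac{\mathbb E_j[e^{-\Phi_j+L_j+E_j};\,S_t\in\mathcal F]}{\mathbb E_j\,e^{-\Phi_j+L_j+E_j}}.\tag{14}$$
By compactness, (8), and $\delta_0\to0$, it is enough to bound (14) along sequences with $\tau_j\to s\in[-H,T-H]$ and $S_j\to Z(\varphi)$.

Choose a smooth $M^\delta$ within $\delta/2$ of $M$ on $[-H,0]$, and write
$$L_j+E_j=\varepsilon^{-1}\int\langle S,dM^\delta\rangle+Y.$$
Then (11) applies to $Y$.

For the denominator, fix a Lipschitz $\psi$ with $\psi(s)=\varphi$, and adjust it by $o(1)$ to start at $(\tau_j,\varphi_j)$. On $\mathcal T$, the path $S$ converges uniformly to $Z(\psi)$. Moreover,
$$C_1\delta_0^2/\sqrt q=C_0/(T\varepsilon),\qquad C_0=24C_1^2/g^2.$$
Use (11)–(13), and let $\delta\to0$ and then $\nu\to1$. Lipschitz paths are dense in $H^1$, so (1) yields
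$$\liminf\varepsilon\log(\text{denominator})\ge\max_x\mathcal A_{s,0}(\varphi,x)-M_{33}(s)-C_0/T.$$

For the numerator, fix $b>0$. Since $\varepsilon m\to\infty$, eventually $\varepsilon\Phi_j\ge bm^{-1}\sum\theta_k^2$. The functional $m^{-1}\sum\theta_k^2$ converges, in the sense of Lemma 2, to $\int\|Xe_3-e_3\|^2d\tau$. Apply Hölder's inequality with exponent $\nu$, then Lemma 2 and (11), and let $\delta\to0$. The upper limit of $\varepsilon\log(\text{numerator})$ is at most
$$\sup_{X(s)=Z(\varphi),\ X(0)\in\mathcal F}\Big\{\int\langle X,dM\rangle-b\int\|Xe_3-e_3\|^2d\tau-\frac{\mathcal I(X)}\nu\Big\}.$$
The passage to the limit uses $|\int\langle X,d(M-M^\delta)\rangle|\le C_H\delta(1+\sqrt{\mathcal I(X)})$.

Let $b\to\infty$ and $\nu\to1$. Unless the supremum tends to $-\infty$, near-maximizers have bounded energy. Their weak limits satisfy $Xe_3=e_3$, so they have the form $Z(\psi)$. The limit of the supremum is therefore at most
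$$\sup_{Z(x)\in\mathcal F}\mathcal A_{s,0}(\varphi,x)-M_{33}(s).$$
Subtracting the two bounds proves the lemma. ∎

### D. Proof of Theorem 1

*Case (a).* Call $[-H,2T-H]$ *quiet* if the oscillation of $W$ on it is at most $1/T$. Disjoint intervals are independent, and each is quiet with positive probability. Almost surely, for every integer $T$, some $H\in2T\mathbb N$ gives a quiet interval.

Take such an $H$, let $s\in[-H,T-H]$, and put $s'=2T-H$. Integration by parts gives
$$\Big|\int_s^{s'}e(\psi)\cdot dW\Big|\le\frac1T\Big(1+\int_s^{s'}|\dot\psi|\,d\tau\Big).$$
Completing the square bounds $\mathcal A_{s,s'}$ above by $2/T$. A shortest constant-speed path bounds it below by $-10/T$. Splitting paths at $s'$, we obtain
$$\big|\mathcal A_{s,0}(\varphi,x)-\max_{\varphi'}\mathcal A_{s',0}(\varphi',x)\big|\le10/T\qquad\text{for all }\varphi,x.\tag{15}$$

Normalize a function of $x$ by subtracting its maximum, and let $U_h$ be the normalization of $\max_\varphi\mathcal A_{-h,0}(\varphi,\cdot)$. Splitting at $-H$ and using (15) shows that
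$$\|U_h-U_{H-2T}\|_\infty\le20/T\qquad\text{for all }h\ge H.$$
Here we may take $H>2T$. Hence $U_h$ converges uniformly to a continuous function $U$ with maximum zero. By (15), the normalization of each $\mathcal A_{s,0}(\varphi,\cdot)$ is within $40/T$ of $U$. Letting $T\to\infty$ in Lemma 5 gives
$$\limsup\varepsilon\log\pi_t(\mathcal F)\le\sup_{Z(x)\in\mathcal F}U(x).\tag{16}$$

We claim that $U$ has a unique maximizer almost surely. Up to a constant, $U(x)$ is the maximum, over paths on $[-1,0]$ ending at $x$, of
$$U^-(\psi(-1))+\int_{-1}^0e(\psi)\cdot dW-\frac12\int_{-1}^0\dot\psi^2\,d\tau.$$
Here $U^-$ is constructed like $U$ from the increments of $W$ before $-1$.

Fix a rational $b\in(0,1)$. Condition on the increments before $-b$ and on the Brownian bridge over $[-b,0]$. The remaining variable $W(0)-W(-b)$ has a density. The maximum over all paths is a finite convex function of this variable, so it is almost surely differentiable there. Every maximizing path supplies the subgradient $b^{-1}\int_{-b}^0e(\psi)\,d\tau$. All maximizing paths therefore have the same average. Letting $b\to0$ shows that they have the same endpoint $\Psi$.

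By (16), $\pi_t\to\delta_{Z(\Psi)}$. Rotating $W$ preserves its law and shifts $\Psi$, so $\Psi$ is uniform.

*Case (b).* Take $H=2T$ and $\mathcal F=\{X:d(X,I)\ge\delta\}$, with $0<\delta<\pi$. Maximizing (10) is the same as minimizing
$$\mathcal C(\psi)=\int_s^0\Big(\dot W_1(1-\cos\psi)+\tfrac12\dot\psi^2\Big)d\tau.$$
From any start, moving to zero in unit time and staying there costs at most $C$.

Consider a path with $Z(\psi(0))\in\mathcal F$ whose cost is within one of the minimum from the same start. At some $s'\in[-T,-1]$, it has $1-\cos\psi(s')\le C/T$. For large $T$, its cost after $s'$ is at least
$$c_\delta=\int_{\delta/2}^{\delta}\sqrt{2c(1-\cos x)}\,dx>0.$$
Moving instead from $\psi(s')$ to zero in unit time costs at most $C/T$. The bracket in Lemma 5 is thus at most $-\min\{1,c_\delta-C/T\}$. For large $T$, the lemma gives $\pi_t(\mathcal F)\to0$. ∎

## V. Complementary Navigation Filter

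The exact filter forgets after about $q^{-2/3}$ samples, although the gyroscope remains accurate for about $1/q$. We now set the memory directly through a gain $\lambda\in(0,1]$. Starting from $\bar R_0=I$, $\mu_0=0$, and $\Xi_0=0$, define
$$\begin{aligned}\mu_{k+1}&=(1-\lambda)\mu_k+\lambda\bar a_k,\\ \Xi_{k+1}&=(1-\lambda)\Xi_k+\lambda(\Pi\Delta^2y_k)\bar a_k^\top,\\ \hat S_k&\in\arg\max\{\langle S,\Xi_k\rangle:\ S\in\mathbb{SO}(3),\ S\hat v_k=e_3\},\\ \hat R_{k+1}&=\hat S_k\bar R_{k+1}.\end{aligned}\tag{17}$$
Here $\hat v_k=\mu_k/\|\mu_k\|$, or $e_3$ if $\mu_k=0$. The estimate $\hat R_t$ uses position fixes only up to time $t$.

**Theorem 2.** Let the noises in (4) be independent, with $\|\mathbb EN_k-I\|_2\le q$. Let $n_{a,k}$ and $n_{p,k}$ be centered with covariances at most $\bar\sigma^2I$. Their laws may be unknown, non-Gaussian, and time-varying. For every motion in $\mathcal M_e(r)$ with $0<r\le r_0$, and all $t\ge1$,
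$$\mathbb E\|\hat R_tR_t^\top\|_{\rm I}\le C\Big(\frac\lambda{r^4}+\frac q\lambda+e^{-2\lambda t}\Big).\tag{18}$$
The constant depends only on $g,\bar\sigma,\ell,\alpha,r_0$.

*Proof.* By (5) and independence,
$$\mathbb E\|D_k-D_t\|^2\le6q(t-k).\tag{19}$$
Since $\hat R_{t+1}R_{t+1}^\top=\hat S_tD_{t+1}$, it suffices to bound $\mathbb E\|\hat S_tD_t-I\|^2$. We may assume $q\le\lambda\le1/2$ and $t\ge\max\{\ell,1/\lambda\}$, since otherwise the bound is trivial for large $C$.

The weights $\lambda_k=\lambda(1-\lambda)^{t-1-k}$, $0\le k<t$, satisfy $\sum\lambda_k^2\le\lambda$ and $\sum\lambda_k(t-k)\le1/\lambda$. Put $K=\sum\lambda_ku_ku_k^\top$. Then $\|K\|\le16r^2$, and summing over blocks of length $\ell$ gives $\varrho:=K_{11}+K_{22}\ge cr^2$. Define
$$\eta_1=\|\mu_t-gD_te_3\|,\qquad\eta_2=\|\Xi_t-\Pi KD_t^\top\|.$$

For $\eta_1$, equation (5) gives
$$\mu_t-gD_te_3=\sum\lambda_k(D_k-D_t)(ge_3+u_k)+\sum\lambda_kD_k\xi_k+D_t\sum\lambda_ku_k-g(1-\lambda)^tD_te_3.$$
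Use (19) for the first sum, orthogonality for the second, and summation by parts for the third. This yields
$$\mathbb E\eta_1^2\le C(q/\lambda+\lambda+e^{-2\lambda t}).$$

For $\eta_2$, the difference $\Xi_t-\Pi KD_t^\top$ is $\Pi$ times
$$\sum\lambda_k\Big[u_ku_k^\top(D_k-D_t)^\top+(\Delta^2y_k)\xi_k^\top D_k^\top+(\Delta^2n_{p,k})(ge_3+u_k)^\top D_k^\top+gu_ke_3^\top D_k^\top\Big].$$
The four terms are bounded in mean square as follows.

- The first is at most $Cr^4q/\lambda$, by (19).
- The second has orthogonal summands and is at most $C\lambda$.
- Given $D$, the third has centered summands that are independent at lags above two. It is at most $C\lambda$.
- Summation by parts turns the fourth into $O(\lambda r)$ plus $g\sum\lambda_k(\Delta p_{k+1})e_3^\top(D_k-D_{k+1})^\top$. The increments of $D$ have conditional mean and variance $O(q)$. This term is at most $Cr^2(\lambda^2+q\lambda+q^2)\le C\lambda$.

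Hence $\mathbb E\eta_2^2\le C(r^4q/\lambda+\lambda)$.

Now $\|D_t^\top\hat v_t-e_3\|\le2\eta_1/g$. Let $X_0$ be a smallest rotation taking $D_t^\top\hat v_t$ to $e_3$, so that $\|X_0-I\|\le C\eta_1$. The feasible rotations in (17) are $Z(\psi)X_0D_t^\top$. By (1), the objective is $e(\psi)\cdot b$ plus a constant, for a vector $b$ with
$$\|b-(\varrho,0)\|\le C(r^2\eta_1+\eta_2).$$
Every maximizer therefore satisfies $\|Z(\psi)-I\|\le C(\eta_1+\eta_2/r^2)$. The same bound holds for $\|\hat S_tD_t-I\|$. Squaring and taking expectations proves (18). ∎

### A. Discrete Implementation

The maximization in (17) has a closed form.

1. Choose any rotation $S^\circ$ with $S^\circ\hat v_k=e_3$.
2. Form $B=\Xi_kS^{\circ\top}$ and $\psi=\operatorname{atan2}(B_{21}-B_{12},\,B_{11}+B_{22})$.
3. Set $\hat S_k=Z(\psi)S^\circ$.

Position and velocity follow from any stable fixed-gain observer for (3), driven by $\hat R_ka_{m,k}-ge_3$ and corrected by $y_k$. Its errors are bounded in mean square because its disturbances are.

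### B. Optimality

**Theorem 3.** Under Assumption 1, for $0<q\le1$, $0<r\le1$, and $t\ge1/q$,
$$c\min\Big\{1,\frac{\sqrt q}{r^2}\Big\}\le\inf_{\hat R_t}\ \sup_{\mathcal M_e(r)}\mathbb E\|\hat R_tR_t^\top\|_{\rm I}\le C\min\Big\{1,\frac{\sqrt q}{r^2}\Big\}.$$
The infimum is over all estimators based on the data up to time $t$, and the constants depend only on $g,\sigma,\ell,\alpha$. The filter (17) with $\lambda=r^2\sqrt q$ attains the upper bound.

*Proof.* The upper bound follows from (18), since $e^{-2\lambda t}\le1/(\lambda t)\le\sqrt q/r^2$.

For the lower bound, draw independent fair signs $s_i$. Set $p_{3i+2}=rs_ie_1$, and let all other $p_k$ be zero. The accelerations in block $i$ are $rs_ie_1$, $-2rs_ie_1$, and $rs_ie_1$, so every such motion lies in $\mathcal M_e(r)$. Compare the two hypotheses
$$R_k=I\qquad\text{and}\qquad R_k=Z(\psi_k),\quad\psi_k=\delta\min\{1,(1-(t-k)/n)_+\},$$
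where $0<\delta\le1$. Give the estimator all data through the block containing $t$.

By Lemma 1, the gyroscope contributes divergence at most $\delta^2/(2qn)$. The remaining data are independent of the gyroscope and independent across blocks. After subtracting gravity and standardizing, a block has law $\frac12\mathcal N(b,I)+\frac12\mathcal N(-b,I)$ under one hypothesis. Under the other, $b$ is replaced by $b'$, where
$$\|b\|=\|b'\|\le Cr,\qquad\|b-b'\|\le Cr\delta.$$

The density relative to $\mathcal N(0,I)$ is $f_b(x)=e^{-\|b\|^2/2}\cosh(b^\top x)$. It satisfies $f_b\ge e^{-\|b\|^2/2}$ and $\int f_bf_{b'}\,d\mathcal N(0,I)=\cosh(b^\top b')$. The divergence of a block is at most its $\chi^2$ divergence, hence at most
$$2e^{\|b\|^2/2}\big(\cosh\|b\|^2-\cosh(b^\top b')\big)\le C\|b\|^2\|b-b'\|^2\le Cr^4\delta^2.$$

At most $3n$ blocks differ. With $n=\lceil1/(r^2\sqrt q)\rceil$, the total divergence is at most $C\delta^2r^2/\sqrt q$. Choose $\delta^2=c\min\{1,\sqrt q/r^2\}$ so that this is at most $1/2$. The two terminal attitudes are at distance $\delta$. Le Cam's two-point bound [18, Ch. 2] gives average risk at least $c\delta^2$, and the worst-case risk is no smaller. ∎

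**Corollary 1.** Let Assumption 1 hold, with $q\to0$, $q^{1/4}\ll r\ll q^{1/6}$, $t\ge1/q$, and any motions in $\mathcal M_e(r)$. Let $\hat R_t^{\rm B}$ minimize the posterior expected $\|\cdot\|_{\rm I}$ error of the exact filter. Let $\hat R_t$ be given by (17) with $\lambda=r^2\sqrt q$. Then
$$\mathbb E\|\hat R_t^{\rm B}R_t^\top\|_{\rm I}\to\tfrac12,\qquad\mathbb E\|\hat R_tR_t^\top\|_{\rm I}\to0.$$
For any fixed level below one, the smallest credible ball centered at $\hat R^{\rm B}_t$ contains $R_t$ with probability tending to zero.

*Proof.* By Theorem 1(a), $\hat R_t^{\rm B}R_t^\top$ converges in distribution to $Z(\Psi)$, and the radius of the ball tends to zero in probability. Also, $\mathbb E\|Z(\Psi)\|_{\rm I}=\mathbb E(1-\cos\Psi)/2=1/2$. The second limit follows from Theorem 3. ∎

## VI. Attitude Determination Under Anisotropic Noise

Accelerometer axes may have different noise levels, as allowed in [1], and anchor geometry usually makes UWB errors anisotropic. In that case the failure is not confined to small motions.

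**Theorem 4.** Suppose that the gyroscope is perfect, $R_k\equiv R$, and $p_k$ is periodic, of any amplitude. Let $n_{a,k}\sim\mathcal N(0,Q_a)$ and $n_{p,k}\sim\mathcal N(0,\Sigma)$, with both covariances positive definite. Let the exact filter use these true covariances and a uniform attitude prior. If $Q=RQ_aR^\top$ does not commute with $\Sigma$, then there are $\delta,c>0$ such that
$$\mathbb P\big\{\pi_t\{X:d(X,I)\le\delta\}\le e^{-ct}\big\}\to1\qquad\text{as }t\to\infty.$$
In contrast, if $\Pi u$ is not identically zero, the long-run mean-square error of (17) is $O(\lambda)$.

*Proof.* The last statement is Theorem 2 with $q=0$.

Under the hypothesis $R'=XR$, the process covariance is $XQX^\top$. Let $\mathcal S(X)$ be the innovation covariance of the corresponding steady-state Kalman filter, and let $F_X$ be its stable closed-loop matrix. Up to a geometrically decaying transient, the innovations on the true data are
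$$\mathcal B_X(I-X)(ge_3+u)+\mathcal B_X(\Delta^2n_p-X\xi),$$
where $\mathcal B_X$ is a stable filter with $\det\mathcal B_X(z)=1/\det(zI-F_X)$.

The second term has exactly the law predicted by hypothesis $X$, so it is white with covariance $\mathcal S(X)$. The first term is periodic and $O(\|X-I\|)$. Hence $-2/t$ times the log-likelihood converges in probability, up to a constant, to
$$\mathcal L(X)=\log\det\mathcal S(X)+\mathcal D(X),\qquad0\le\mathcal D(X)\le C\|X-I\|^2.$$
The stabilizing Riccati solution depends smoothly on $X$. The normalized log-likelihoods therefore have Lipschitz constants bounded in probability, and the convergence is uniform.

Take determinants in the whiteness identity. Jensen's formula gives $\int\log|\det(e^{i\omega}I-F_X)|\,d\omega=0$, so
$$\log\det\mathcal S(X)=\frac1{2\pi}\int_0^{2\pi}\log\det\big(XQX^\top+|e^{i\omega}-1|^4\Sigma\big)\,d\omega.$$
The derivative of $\mathcal L$ at $I$ in the direction $[v]_\times$ is thus $\mathrm{Tr}\{[v]_\times(QJ-JQ)\}$, where
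$$J=Q^{-1/2}h(Q^{-1/2}\Sigma Q^{-1/2})Q^{-1/2},\qquad h(x)=\frac1{2\pi}\int_0^{2\pi}\frac{d\omega}{1+|e^{i\omega}-1|^4x}.$$

Since $h$ is strictly decreasing, $J$ commutes with $Q$ if and only if $\Sigma$ does. The skew matrix $QJ-JQ$ is therefore nonzero, and $I$ does not minimize $\mathcal L$. By continuity, there is an open set on which $\mathcal L$ is smaller, by a fixed amount, than anywhere on some ball around $I$. Bayes' formula and uniform convergence give the claim. ∎

## VII. Conclusion

For a bias-free 6-axis IMU and isotropic Gaussian position fixes, small persistently exciting motions reveal the heading once their amplitude exceeds order $q^{1/4}$. A one-gain complementary filter reaches this limit. The exact Bayesian filter of the input model needs order $q^{1/6}$, and below that it is certain of a random heading. The loss comes from treating noisy IMU readings as known inputs, so computing that posterior more accurately cannot remove it.

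Theorem 1 is asymptotic, and the motions between the two thresholds are small compared with the noise of one sample. It concerns the filter that uses the true noise levels. Deliberately detuned filters and sensor biases are not covered.

## Appendix: Proof of Lemma 1

Let $B$ solve $dB=\sqrt q\,[\circ d\beta]_\times B$ from $I$. The metric is bi-invariant, so $B$ has the law of the solution of (2) started at $I$. Write $\dot XX^\top=[v]_\times$. By Girsanov's theorem, $XB$ has the law of $S$ under the density
$$\exp\Big(-q^{-1/2}\int(X^\top v)\cdot d\beta-\mathcal I(X)/q\Big).$$

We have $d(XB,X)=d(B,I)$. The event $\mathcal E=\{\sup d(B,I)\le\delta\}$ is invariant under $\beta\mapsto O\beta$ for each rotation $O$, because this map conjugates $B$. Averaging over $O$ shows that the stochastic integral has conditional mean zero given $\mathcal E$. Jensen's inequality gives
$$\mathbb P\{\sup d(S,X)\le\delta\}\ge e^{-\mathcal I(X)/q}\,\mathbb P(\mathcal E).$$

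With $\rho=d(\cdot,I)$, the function $\sin(\pi\rho/\delta)/\sin(\rho/2)$ is a positive Dirichlet eigenfunction of the Laplacian on the ball of radius $\delta$. Its eigenvalue is $\pi^2/\delta^2-1/4$, and it is largest at the center. Optional stopping gives $\mathbb P(\mathcal E)\ge e^{-\pi^2qn/(2\delta^2)}$.

For the second claim, take $X$ to be a shortest geodesic from $I$ to $\Omega$ in unit time. The divergence between the path laws is at most $\mathcal I(X)/q=d(\Omega,I)^2/(2q)$, and passing to endpoints cannot increase it. ∎
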